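# Delayed tilt estimation for an upright 3D non-rigid pendulum from a tri-axial accelerometer and one gyrometer axis

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot in point contact with the ground is a non-rigid pendulum on an unmeasured ball joint. Its tilt is usually estimated from joint encoders and the six channels of an inertial measurement unit (IMU). We ask which channels are needed. We assume exact joint kinematics, no dynamical model, and an IMU that stays above the pivot in a cone of half-angle less than $90^\circ$. From the accelerometer and the rate about the pivot–IMU line, recorded on a time window, a convex program reconstructs the two other rates. On exact data, its worst-case rate error is the smallest possible at every instant. The resulting tilt error decays exponentially with the distance to the ends of the window, up to a term due to sensor errors. The exponent is optimal when the pendulum has constant length. For a rigid pendulum, we classify all sets of sensing axes that determine the tilt of every upright motion with bounded angular velocity. The minimum is four channels, attained only by a tri-axial accelerometer with the gyrometer along the rod. Without delay, the minimum is five.

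## I. Introduction

A robot that stands or leans on a fixed contact point can rotate about this point, and no encoder measures the rotation. The part of it that matters for balance is the tilt, that is, the direction of gravity seen from the robot. Benallegue, Benallegue and Chitour [1] model this situation as a non-rigid pendulum. They use the pivot to turn the gyrometer into a velocity sensor, and then separate gravity from acceleration with an observer.

In this model, six inertial signals are generated by only three unknown angles. It is therefore natural to ask which signals can be removed. The answer tells which sensor failures can be tolerated and which channels can be checked against the others. One would expect to keep the roll and pitch gyrometers, which measure the rate of tilt, and to discard the gyrometer along the rod. We find the opposite for a pendulum that stays upright.

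This paper provides:

1. an estimator that uses only the accelerometer and the rate about the pivot–IMU line, and that is exactly minimax for the angular velocity on noise-free data (Theorem 1);
2. an exponential bound on its tilt error, with or without sensor errors, which needs no initial guess and no excitation (Theorem 2);
3. uniqueness of the motion, for bounded velocities and an infinite record, when the gyrometer axis is oblique within explicit limits (Theorem 3);
4. for rigid pendulums, the complete list of sensor configurations that determine the tilt, with and without delay (Theorem 4).

The closest idea we know is that of Bagalà *et al.* [2], who recover planar sway angles from windows of single-axis accelerometer data. In three dimensions the rotations do not commute and the problem is no longer scalar. Our main observation is that, in a frame that does not spin about the rod, the pendulum kinematics are the Euler–Lagrange equations of a functional that can be taken convex when the IMU is above the pivot.

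Section II gives the model and Section III the estimator. Section IV analyzes its error, and Section V treats other sensor configurations. Section VI gives numerical values, and Section VII discusses earlier work and the limits of the results.

## II. Problem statement

We use the model of [1]. The pivot is at the origin of the world frame and its unknown rotation is $R_c$. The encoders give the position ${}^cp_s$ and orientation ${}^cR_s$ of the IMU in the frame of the robot. In the world frame these become $p_s=R_c\,{}^cp_s$ and $R_s=R_c\,{}^cR_s$.

The vector from the pivot to the IMU, written in the sensor frame, is therefore known:
$$p={}^cR_s^T\,{}^cp_s=r\,n,\qquad |n|=1,\qquad 0<r_-\le r\le r_+ .$$
The joint motion is an arbitrary smooth function of time. Two pivot trajectories that we compare always have the same joint motion. The pendulum is *rigid* if the joints are locked, so that $p$ is constant.

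Let $e_z$ be the upward unit vector, $g$ the gravity constant, and $S(v)$ the matrix of the cross product by $v$. Put $\gamma=R_s^Te_z$. Since $R_c^Te_z={}^cR_s\gamma$, we call $\gamma$ the tilt. A tri-axial gyrometer measures the vector $\omega$ defined by $\dot R_s=R_sS(\omega)$, and the accelerometer measures $y_a=R_s^T(ge_z+\ddot p_s)$. With $D=\frac{d}{dt}+S(\omega)$, we have
$$D\gamma=0,\qquad y_a=g\gamma+D^2p. \tag{1}$$

A *motion* is a smooth pair $(\gamma,\omega)$ with $|\gamma|=1$ and $D\gamma=0$. Each motion comes from a pivot trajectory, which is unique up to a constant yaw. The forces on the robot are unknown, so all motions are allowed.

Fix $\theta_0\in(0,\pi/2)$ and write $c_0=\cos\theta_0$, $s_0=\sin\theta_0$. A motion is *$\theta_0$-upright* if at all times
$$n^T\gamma\ge c_0 . \tag{2}$$
This says that $p_s$ stays within the angle $\theta_0$ of the upward vertical. We call $n^T\omega$ the *axial rate*.

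## III. State estimator

### A. State definition

The available signals are $y_a+\eta$ and $\Omega=n^T\omega+\nu$, where $\eta$ and $\nu$ are continuous sensor errors. The data are *exact* if $\eta=0$ and $\nu=0$.

At some initial time, complete $n$ to a right-handed orthonormal frame $(E_1,E_2,n)$. Propagate $E=(E_1\ E_2)\in\mathbb R^{3\times2}$ by
$$\dot E=S(n\times\dot n-\Omega n)\,E . \tag{3}$$
The vector $n$ solves the same equation, so the frame stays orthonormal. On exact data it is a rotation-minimizing frame, as in Bishop [3]. It can be computed from the available signals, and so can
$$a=E^T(y_a+\eta),\qquad b=n^T(y_a+\eta)-\ddot r .$$

The unknown state consists of
$$h=r^2E^TDn\in\mathbb R^2,\qquad \sigma=gE^T\gamma\in\mathbb R^2,\qquad \kappa=g\,n^T\gamma .$$
Condition (2) gives $\kappa\ge gc_0$ and $|\sigma|\le gs_0$. The motion is recovered through
$$g\gamma=E\sigma+\kappa n,\qquad \omega=(n^T\omega)\,n+n\times\big(Eh/r^2-\dot n\big). \tag{4}$$

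Let $J$ be the rotation of $\mathbb R^2$ by $\pi/2$, so that $S(n)E=EJ$. We have $n^TDE=-(Dn)^TE$ and, by (3), $E^TDE=-\nu J$. Hence
$$Dn=Eh/r^2,\qquad DE=-nh^T/r^2-\nu EJ . \tag{5}$$
It follows that
$$Dp=\dot r\,n+Eh/r,\qquad D^2p=\big(\ddot r-|h|^2/r^3\big)n+E(\dot h-\nu Jh)/r .$$
In particular $|h|/r\le|\dot p_s|$. Substitution in (1) gives
$$\begin{cases}\dot h=r\,(a-\sigma-E^T\eta)+\nu Jh,\\[2pt] \dot\sigma=-\kappa h/r^2+\nu J\sigma,\\[2pt] \kappa=b-n^T\eta+|h|^2/r^3 .\end{cases} \tag{6}$$

### B. Estimator and error dynamics

Let $I=[t_0,t_1]$ be the observation window. We define $\hat h$ as the minimizer, over $f\in H^1(I;\mathbb R^2)$, of
$$\int_I\left[\frac r2\Big|a-\frac{\dot f}{r}\Big|^2+\frac{gc_0}{2r^2}|f|^2+\frac r4\Big(b-gc_0+\frac{|f|^2}{r^3}\Big)_+^2\right]dt , \tag{7}$$
where $(\cdot)_+$ is the positive part. The first two terms form a strictly convex and coercive functional. The last term is a convex nondecreasing function of a convex function. The minimizer therefore exists and is unique.

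The Euler–Lagrange equation of (7), with its natural boundary conditions, reads
$$\begin{cases}\dot{\hat h}=r\,(a-\hat\sigma),\\[2pt] \dot{\hat\sigma}=-\hat\kappa\hat h/r^2,\qquad \hat\sigma(t_0)=\hat\sigma(t_1)=0,\\[2pt] \hat\kappa=\max\big(gc_0,\ b+|\hat h|^2/r^3\big).\end{cases} \tag{8}$$
The first and third lines define $\hat\sigma$ and $\hat\kappa$. Since the data are continuous, $\hat h$ and $\hat\sigma$ are $C^1$. We estimate the angular velocity by
$$\hat\omega=\Omega n+n\times\big(E\hat h/r^2-\dot n\big). \tag{9}$$
With $\lambda=\sqrt{gc_0/r_+}$, we estimate the tilt by the complementary filter
$$\dot{\hat\gamma}=-S(\hat\omega)\hat\gamma+2\lambda\Big(\frac{E\hat\sigma+\hat\kappa n}{g}-\hat\gamma\Big),\qquad\hat\gamma(t_0)=n(t_0). \tag{10}$$

Define the errors $x=\hat h-h$, $z=\sigma-\hat\sigma$ and $k=\hat\kappa-\kappa$. Put $\eta_1=E^T\eta-\nu Jh/r$ and $\eta_2=n^T\eta$. Then
$$\dot x=r(z+\eta_1),\qquad \dot z=(\hat\kappa\hat h-\kappa h)/r^2+\nu J\sigma, \tag{11}$$
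$$\hat\omega-\omega=\nu n+n\times Ex/r^2 . \tag{12}$$

Suppose that the motion is $\theta_0$-upright. We have $\hat\kappa=\max(gc_0,\kappa+\Delta)$ with $\Delta=\eta_2+(|\hat h|^2-|h|^2)/r^3$. Since $\kappa\ge gc_0$, the number $k$ lies between $0$ and $\Delta$, so $k\Delta\ge k^2$. The identity
$$x^T(\hat\kappa\hat h-\kappa h)=\frac{\hat\kappa+\kappa}{2}|x|^2+\frac k2\big(|\hat h|^2-|h|^2\big)$$
then gives
$$\frac{x^T(\hat\kappa\hat h-\kappa h)}{r^2}\ \ge\ \frac{gc_0}{r^2}|x|^2+\frac r2\,k(k-\eta_2). \tag{13}$$
This inequality holds however fast the motion is, because the centripetal term enters with a favorable sign.

## IV. Error analysis

### A. Exact worst-case error

Consider the scalar linear equation
$$\frac{d}{dt}\Big(\frac{\dot\psi}{r}\Big)=\frac{gc_0}{r^2}\,\psi . \tag{14}$$
Let $\psi$ be its solution with $\dot\psi/r=-gs_0$ at $t_0$ and $\dot\psi/r=gs_0$ at $t_1$. This Neumann problem is coercive, so $\psi$ exists and is unique.

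The minimum of $\psi$ is interior, and (14) shows that it is nonnegative. It cannot be zero, since $\psi=\dot\psi=0$ at one point would force $\psi\equiv0$. Thus $\psi>0$, and $\dot\psi/r$ increases from $-gs_0$ to $gs_0$.

In the next theorem, an *estimator* is any function of the joint motion and of the signals $y_a$ and $n^T\omega$ on $I$. Its *worst-case error* at time $t$ is the supremum of its Euclidean error over all $\theta_0$-upright motions on $I$.

**Theorem 1.** *For exact data and any joint motion, the following hold.*

1. *For every $\theta_0$-upright motion and every $t\in I$, the estimate (9) satisfies $|\hat\omega(t)-\omega(t)|\le\psi(t)/r(t)^2$.*
2. *At every $t\in I$, every estimator of $\omega(t)$ has worst-case error at least $\psi(t)/r(t)^2$.*
3. *Every estimator of the final tilt $\gamma(t_1)$ has worst-case error at least $s_0$. The guess $c_0n(t_1)$, which ignores the IMU, attains this value.*
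4. *If $r=r_+$ is constant and $I=[-T,T]$, then*
$$\frac{\psi(t)}{r^2}=\lambda\tan\theta_0\,\frac{\cosh\lambda t}{\sinh\lambda T},$$
*and every estimator of $\gamma(t)$ has worst-case error at least*
$$s_0\,\frac{\cosh\lambda t}{\cosh\lambda T}\ \ge\ s_0\,e^{-\lambda(T-|t|)} .$$

*Proof.*

1) Put $\rho=|x|$. Where $\rho>0$, (11) gives $\dot\rho/r=x^Tz/\rho$. By (13),
$$\frac d{dt}\Big(\frac{\dot\rho}{r}\Big)=\frac r\rho\Big(|z|^2-\frac{(x^Tz)^2}{\rho^2}\Big)+\frac{x^T\dot z}{\rho}\ \ge\ \frac{gc_0}{r^2}\rho .$$
Suppose that the set $\{\rho>\psi\}$ is nonempty, and let $[t',t'']$ be the closure of one of its components. On this interval $\rho\ge\psi>0$, and $\varphi=(\dot\rho-\dot\psi)/r$ is strictly increasing.

We claim that $\varphi(t')\ge0$. This is clear if $\rho(t')=\psi(t')$. Otherwise $t'=t_0$, where $z=\sigma$, so that $\dot\rho/r\ge-gs_0=\dot\psi/r$. In the same way $\varphi(t'')\le0$, which is a contradiction. Hence $\rho\le\psi$, and (12) concludes.

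2) Take $\Omega=0$ in (3). Let $\chi$ be any solution of (14) with $|\dot\chi|/r<gs_0$ on $I$. Set
$$\kappa=gc_0,\qquad\sigma^\pm=\Big(\sqrt{g^2s_0^2-\dot\chi^2/r^2},\ \mp\dot\chi/r\Big),\qquad h^\pm=-\frac{r^2\dot\sigma^\pm}{gc_0}. \tag{15}$$
By (14), $h^\pm=(h_1,\pm\chi)$, with the same $h_1$ for both signs. Define $(\gamma^\pm,\omega^\pm)$ by (4) with zero axial rate. Then $|\gamma^\pm|=1$ and (5) holds with $\nu=0$, so
$$gD\gamma^\pm=E\big(\dot\sigma^\pm+\kappa h^\pm/r^2\big)-n\,(h^\pm)^T\sigma^\pm/r^2=0 .$$
The last term vanishes because $|\sigma^\pm|$ is constant. We thus have two $\theta_0$-upright motions.

By (6), they have the same $b$ and the same first component of $a$. The second component of $a$ is $\mp\dot\chi/r\pm\dot\chi/r=0$. Their measurements are therefore identical, while
$$|\omega^+-\omega^-|=\frac{2|\chi|}{r^2},\qquad|\gamma^+-\gamma^-|=\frac{2|\dot\chi|}{gr}. \tag{16}$$
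Any estimator errs by at least half of the corresponding distance on one of the two motions. Take $\chi=\mu\psi$ and let $\mu\uparrow1$.

3) The same choice in (16) gives the bound $s_0$ at $t_1$. Conversely, $|\gamma-c_0n|^2=1-2c_0n^T\gamma+c_0^2\le s_0^2$.

4) Equation (14) becomes $\ddot\psi=\lambda^2\psi$, which gives the formula for $\psi$. For the tilt, apply (16) to $\chi=\mu grs_0\sinh(\lambda t)/(\lambda\cosh\lambda T)$ and let $\mu\uparrow1$. ∎

The cone cannot be widened beyond a half-space. If $\pi/2<\theta_0<\pi$ and $r$ is constant, the solutions of (14) are sinusoids. For a small sinusoid, (15) gives two motions with different tilts whose measurements agree for all time.

### B. Exponential convergence and sensor errors

Put $d(t)=\min(t-t_0,\,t_1-t)$ and
$$N=\sup_I\big(|\eta|+(1+|\dot p_s|)\,|\nu|\big).$$

**Theorem 2.** *There is a constant $C$, depending only on $g$, $r_-$, $r_+$ and $\theta_0$, with the following property. If $t_1-t_0\ge1/\lambda$, then for every $\theta_0$-upright motion and every $t\in I$,*
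$$|\hat\gamma(t)-\gamma(t)|+|\hat\omega(t)-\omega(t)|\le C\big(e^{-\lambda d(t)}+N\big).$$

By item 4 of Theorem 1, the exponent is optimal when $r=r_+$ is constant.

*Proof.* The letter $C$ denotes constants with the stated dependence. Let
$$W=x^Tz,\qquad Q=r|z|^2+\frac{gc_0}{r^2}|x|^2+\frac r2k^2 .$$
Then $Q\ge2\lambda|W|$. From (11) and (13),
$$\dot W\ge Q+rz^T\eta_1-\frac r2k\eta_2-g|\nu||x|\ \ge\ Q-N'\sqrt Q, \tag{17}$$
where $N'=CN$.

*Local bound.* Let $K\subset I$ be an interval of length $1/\lambda$. By (17), $Q\le2\dot W+N'^2$. By (11), $|x|^2+|\dot x|^2\le C(Q+N^2)$. Integrating both inequalities on $K$, and bounding the supremum of $x$ by its $H^1$ norm, we get
$$\sup_K|x|^2+\int_KQ\le C\Big(\sup_K|W|+N^2\Big). \tag{18}$$

*Decay of $W$.* Put $w=\sqrt{2\lambda|W|}$, so that $w\le\sqrt Q$. Where $w>N'$, (17) gives $\dot W\ge w(w-N')$. If $W>0$ at such a time, then $\dot w\ge\lambda(w-N')$, and this persists until $t_1$. If $W<0$, the same holds backward in time until $t_0$. With $B=\max(|W(t_0)|,|W(t_1)|)$, it follows that
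$$\sqrt{|W(t)|}\le\sqrt B\,e^{-\lambda d(t)}+CN . \tag{19}$$

At the two ends of $I$ we have $|z|=|\sigma|\le g$. So (18) and (19) give
$$B\le g\sup_I|x|\le C(\sqrt B+N),$$
and hence $\sqrt B\le C(1+N)$. Since $d$ is 1-Lipschitz, every interval $K$ as above that contains $t$ satisfies
$$\sup_K|x|^2+\int_KQ\le C\big(e^{-\lambda d(t)}+N\big)^2 . \tag{20}$$
With (12), this proves the bound on $\hat\omega-\omega$.

*Tilt.* By (10), the error $\tilde\gamma=\hat\gamma-\gamma$ satisfies
$$\dot{\tilde\gamma}=-S(\hat\omega)\tilde\gamma-2\lambda\tilde\gamma-S(\hat\omega-\omega)\gamma+\frac{2\lambda}{g}(kn-Ez).$$
Since $S(\hat\omega)$ is skew-symmetric,
$$|\tilde\gamma(t)|\le2e^{-2\lambda(t-t_0)}+C\int_{t_0}^te^{-2\lambda(t-t')}\big(\sqrt{Q(t')}+N\big)\,dt' .$$
Cut the integral at the times $t-j/\lambda$, for $j=0,1,\dots$ By (20) and the Cauchy–Schwarz inequality, the piece that ends at $t-j/\lambda$ contributes at most $Ce^{-2j}(e^{j}e^{-\lambda d(t)}+N)$. Summing over $j$ completes the proof. ∎

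## V. Observability analysis

All data in this section are exact.

### A. An oblique gyrometer

When the joints move, a gyrometer axis fixed in the IMU need not stay aligned with $n$. The next result shows that a large misalignment does not destroy uniqueness. It requires the velocity to be bounded, but the size of the bound plays no role.

**Theorem 3.** *Let $m(t)$ be a unit vector whose angle with $n(t)$ is at most $\delta$, where*
$$\theta_0+\delta<\pi/2\qquad\text{and}\qquad\cos\delta\ge1/3 .$$
*Two $\theta_0$-upright motions on $\mathbb R$ with bounded $\dot p_s$, the same $y_a$ and the same $m^T\omega$ are identical.*

The second condition follows from the first when $\theta_0\ge\arcsin(1/3)\approx19.5^\circ$. Item 3 of Theorem 4 shows that the value $\pi/2$ cannot be increased.

*Proof.* Label the motions by $\pm$ and denote their averages by a bar. Put $\zeta=n^T(\omega^+-\omega^-)$, and build a single frame $E$ with $\Omega=n^T\bar\omega$. Both motions satisfy (6) with the same $a$ and $b$, with $\eta=0$, and with $\nu^\pm=\mp\zeta/2$.

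Now let $x=h^+-h^-$, $z=\sigma^--\sigma^+$ and $k=\kappa^+-\kappa^-$. Then
$$\dot x=rz-\zeta J\bar h,\qquad\dot z=\frac{\bar\kappa x+k\bar h}{r^2}+\zeta J\bar\sigma,\qquad k=\frac{2\bar h^Tx}{r^3}. \tag{21}$$
The vector $\omega^+-\omega^-=\zeta n+n\times Ex/r^2$ is orthogonal to $m$. Hence $|\zeta|\le\tau\rho/r^2$, where $\rho=|x|$ and $\tau=\tan\delta$. The hypotheses give $\tau^2\le8$ and $c_0-\tau s_0>0$.

On the open set $\{\rho>0\}$, write
$$x=\rho u,\qquad z=z_1u+z_2Ju,\qquad\zeta=q\rho/r^2,\qquad|q|\le\tau .$$
By (21), $u^T\bar h=r^3k/(2\rho)$ and $\dot u=(r/\rho)(z_2-qk/2)Ju$. Therefore
$$\dot z_1=\dot u^Tz+u^T\dot z=\frac r\rho\Big(z_2^2-\frac q2z_2k+\frac{k^2}{2}\Big)+\frac{\rho}{r^2}\big(\bar\kappa+q\,u^TJ\bar\sigma\big).$$
The first bracket equals $(z_2-qk/4)^2+(8-q^2)k^2/16$, which is nonnegative. Thus
$$\dot z_1\ge\frac{g(c_0-\tau s_0)}{r_+^2}\,\rho,\qquad|\dot\rho-rz_1|\le L\rho, \tag{22}$$
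where $L=1+\sup(\tau|\bar h|/r^2)$ is finite.

Suppose that $\rho>0$ and $z_1>0$ at some time $t_*$. As long as $\rho>0$, the function $z_1$ increases and $\dot\rho\ge r_-z_1(t_*)-L\rho$. So $\rho$ stays above a positive constant for all $t\ge t_*$. By (22), $z_1\to\infty$, which contradicts $|z|\le2g$. The same argument backward in time excludes $z_1<0$.

Hence $z_1=0$ on the open set $\{\rho>0\}$. Since $\dot z_1>0$ there, this set is empty. So $x=0$, then $\zeta=k=0$, and (21) gives $z=0$. ∎

### B. All sensor configurations of a rigid pendulum

Consider a rigid pendulum whose IMU contains any number of single-axis sensors, with arbitrary fixed directions. Let $A$ be the span of the accelerometer axes and $G$ the span of the gyrometer axes. The readings are equivalent to the orthogonal projections of $y_a$ on $A$ and of $\omega$ on $G$.

We consider all motions on $\mathbb R$ with bounded $\omega$ and $\inf n^T\gamma>0$. The pair $(A,G)$ *determines the tilt* if two such motions with the same readings on $\mathbb R$ have the same $\gamma$. It does so *causally* if, for every $t$, equal readings on $(-\infty,t]$ imply equal values of $\gamma(t)$.

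**Theorem 4.** *For a rigid pendulum, the following hold.*

1. *The pair $(A,G)$ determines the tilt if and only if*
$$\text{(i) } A=\mathbb R^3\text{ and }n\in G,\qquad\text{or}\qquad\text{(ii) } n^\perp\subset A\text{ and }G=\mathbb R^3 .$$
2. *It determines the tilt causally if and only if (ii) holds.*
3. *Let $A=\mathbb R^3$ and let $G$ be a line at an angle $\delta<\pi/2$ from $n$. If $\theta_0+\delta>\pi/2$, there are two $\theta_0$-upright motions with bounded $\omega$, equal readings and different tilts.*

In particular, $(\mathbb R^3,\mathbb Rn)$ is the only configuration with at most four channels that determines the tilt. The five channels that remain when the axial gyrometer is removed do not determine it.

*Proof.* Choose units with $g=r=1$ and sensor axes $e_1,e_2,e_3$ with $n=e_3$. We remain free to rotate the axes about $e_3$. Equation (1) becomes
$$y_a=\big(\gamma_1+\dot\omega_2+\omega_1\omega_3,\ \ \gamma_2-\dot\omega_1+\omega_2\omega_3,\ \ \gamma_3-\omega_1^2-\omega_2^2\big). \tag{23}$$
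Every motion has a *mirror* motion
$$\gamma^*=(\gamma_1,-\gamma_2,\gamma_3),\qquad\omega^*=(-\omega_1,\omega_2,-\omega_3).$$
Mirroring changes only the sign of the second component $y_{a,2}$ in (23). So a motion with $y_{a,2}=0$ has the same accelerometer signal as its mirror.

1) Condition (i) is sufficient by Theorem 3 with $\delta=0$. Under (ii), formula (23) gives $\gamma_1$ and $\gamma_2$, and hence $\gamma_3>0$. If neither condition holds, one of the following three cases occurs.

*Case $n^\perp\not\subset A$.* There is a unit vector $v\in A^\perp$ that is not parallel to $n$. Choose a unit vector $\gamma_0\perp v$ with $n^T\gamma_0>0$. For small $\epsilon>0$, the two rest positions $\gamma=\gamma_0\cos\epsilon\pm v\sin\epsilon$ are upright and have the same readings.

*Case $n\notin G$.* We may assume that $G^\perp$ contains $v=(\sin\alpha,0,\cos\alpha)$ with $0\le\alpha<\pi/2$. Fix $0<\epsilon<\pi/2-\alpha$.

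If $\alpha>0$, let the pendulum swing about $v$ like a gate on a leaning post. With $v'=(-\cos\alpha,0,\sin\alpha)$, set
$$\omega=\dot\phi\,v,\qquad\gamma=v\cos\epsilon-(v'\cos\phi+e_2\sin\phi)\sin\epsilon . \tag{24}$$
Since $v\times v'=-e_2$ and $v\times e_2=v'$, this is a motion. It satisfies $\gamma_3\ge\cos(\alpha+\epsilon)$ and
$$y_{a,2}=-\sin\epsilon\,\sin\phi-\ddot\phi\,\sin\alpha .$$
Take for $\phi$ a small nonzero periodic solution of the pendulum equation $y_{a,2}=0$. The mirror has $\omega^*=-\omega\in G^\perp$. So it has the same readings and a different tilt.

If $\alpha=0$, solve $\dot\gamma=-\omega\times\gamma$ with $\omega=(0,-\gamma_2,1)$ and $\gamma(0)=(\sin\epsilon,0,\cos\epsilon)$. Then $\dot\gamma_2=-\gamma_1$ and $\dot\gamma_3=-\gamma_1\gamma_2$. So $\gamma_2\not\equiv0$, and $\gamma_3-\gamma_2^2/2$ is constant, which gives $\gamma_3\ge\cos\epsilon$. Moreover $y_{a,2}=0$ and $\omega-\omega^*=2e_3\in G^\perp$. Again the mirror has the same readings and a different tilt.

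*Case $A=n^\perp$, $n\in G$ and $G\ne\mathbb R^3$.* We may assume that $e_2\in G^\perp$. For inputs $u_1,u_2$, consider the following system on $\mathbb S^2\times\mathbb S^2\times(0,\infty)$:
$$\dot\gamma^\pm=-\omega^\pm\times\gamma^\pm,\qquad\dot\xi=\gamma_1^--\gamma_1^+,\qquad\omega^\pm=\Big(u_1,\ u_2\pm\frac\xi2,\ \frac{\gamma_2^--\gamma_2^+}{\xi}\Big). \tag{25}$$
By (23), its two motions have the same $y_{a,1}$, $y_{a,2}$, $\omega_1$ and $\omega_3$, and hence the same readings. It remains to find an upright periodic solution with $\gamma^+\ne\gamma^-$.

Start from $\gamma^\pm(0)=(0,\pm\sin\vartheta,\cos\vartheta)$ and $\xi(0)=1$, where $0<\vartheta<\pi/4$. For $j=1,2,3$, let $\beta_j\ge0$ be a smooth function of integral one with support in $((j-1)/3,\,j/3)$. On $[0,\epsilon]$ apply
$$u_1=\frac\vartheta\epsilon\,\beta_2(t/\epsilon),\qquad u_2=\frac{\mu_1\beta_1(t/\epsilon)+\mu_3\beta_3(t/\epsilon)}{\epsilon}.$$
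In the time $t/\epsilon\in[0,1]$, the system depends smoothly on $(\epsilon,\mu_1,\mu_3)$, including at $\epsilon=0$.

At $\epsilon=0$ we have $\xi=1$, and both tilts undergo the same three rotations: by $-\mu_1$ about $e_2$, by $-\vartheta$ about $e_1$, and by $-\mu_3$ about $e_2$. The final value of $(\gamma_1^+,\gamma_1^-)$ vanishes at $\mu_1=\mu_3=0$. Its Jacobian with respect to $(\mu_1,\mu_3)$ at that point is
$$-\begin{pmatrix}\cos\vartheta&\cos2\vartheta\\ \cos\vartheta&1\end{pmatrix},$$
which is invertible. By the implicit function theorem, for small $\epsilon>0$ there are $\mu_1,\mu_3=O(\epsilon)$ such that $\gamma_1^\pm(\epsilon)=0$. Along this solution, $\xi=1+O(\epsilon)$ and $\gamma_3^\pm\ge\cos2\vartheta-O(\epsilon)>0$.

System (25) is invariant under the simultaneous change of sign of $t$, $\gamma_1^\pm$ and $u_1$. Extend $u_1$ as an odd function and $u_2$ as an even function, both of period $2\epsilon$. These extensions are smooth. Since $\gamma_1^\pm$ vanish at $0$ and at $\epsilon$, the symmetry extends the solution to $[-\epsilon,\epsilon]$ with equal end values. The solution is therefore periodic, as required.

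2) Under (ii), formula (23) with left derivatives gives $\gamma(t)$ from the past. Conversely, causal determination implies determination. By item 1, we only need to exclude the case where $n\in G$ and $G\ne\mathbb R^3$.

We may assume that $e_1\in G^\perp$. Take $\omega=\dot\phi\,e_1$ and $\gamma=(0,\sin\phi,\cos\phi)$. For $t\le0$, let $\phi=4\arctan(\epsilon e^t)$ with $\epsilon>0$ small. This is a free fall from the vertical, and $y_{a,2}=\sin\phi-\ddot\phi=0$. For $t>0$, bring $\phi$ smoothly to rest while keeping it in $(0,\pi/2)$. This motion and its mirror have the same readings up to time $0$ and different tilts at time $0$.

3) The plane $G^\perp$ contains a unit vector at the angle $\alpha=\pi/2-\delta\in(0,\theta_0)$ from $n$. Use (24) and its mirror with $\epsilon=\theta_0-\alpha$. ∎

## VI. Numerical values

Take $r=1.3$ m, the nominal length used in [1], with $g=9.81$ m/s² and $\theta_0=30^\circ$. Then $\lambda\approx2.56$ s⁻¹. The table evaluates item 4 of Theorem 1 at the center of the window $[-T,T]$, which corresponds to a delay $T$. The entries are values of the closed formulas; no simulation was run.

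| Delay $T$ | Worst-case error of (9), optimal (rad/s) | Lower bound on the worst-case tilt error |
|---|---|---|
| 1 s | $2.3\times10^{-1}$ | $7.7\times10^{-2}$ |
| 2 s | $1.8\times10^{-2}$ | $6.0\times10^{-3}$ |
| 3 s | $1.4\times10^{-3}$ | $4.7\times10^{-4}$ |

For the same cone, Theorem 3 allows any bound $\delta<60^\circ$ on the misalignment of the gyrometer. By Theorem 4, uniqueness fails for a rigid pendulum when $60^\circ<\delta<90^\circ$.

## VII. Discussion and conclusion

The observer of [1] belongs to the velocity-aided family, as does that of Hua, Martin and Hamel [4]. Later designs obtain globally exponentially convergent tilt estimates [5], [6], and this line of work has recently been formally verified [7]. Their two-stage structure suggested filtering a first unconstrained estimate, as in (10). All these observers use three gyrometer axes. So does the scalar-measurement approach of Melis *et al.* [8], which removes accelerometer and magnetometer channels and neglects linear acceleration.

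Other methods replace gyrometers by additional sensors. Trimpe and D'Andrea [9] use several tri-axial accelerometers at distinct points of a pivoted rigid body. Ng *et al.* [10] use at least four accelerometers and a magnetometer. IMUs with a single vertical gyrometer are used on land vehicles, together with satellite positioning [11]. For double-hinge chains with an uninstrumented link, Eckhoff *et al.* [12] prove observability under a condition on the angular velocity. The present results use one sensing point and no external aid, and they include rest.

For one sensing point, the closest work remains the planar method of [2]. The effect of the lever arm on orientation filters is analyzed in [13]. Inverting a non-minimum-phase system with the help of future data is the idea of stable inversion [14]. The special role of the upper half-space recalls Whitney's problem of the pendulum that never falls, which Bolotin and Kozlov [15] treat variationally. Bounding an error from below by two indistinguishable signals is standard in optimal recovery [16]. To our knowledge, the convex formulation (7), its exact minimax property and the classification of Theorem 4 are new.

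The estimator never reads the two transverse gyrometer components, so their bias, saturation or failure cannot affect it. It can thus provide a reference for calibrating or checking them. It cannot replace them in a balance controller that needs a guarantee on the current tilt, by item 3 of Theorem 1.

Three limits should be noted. For the tilt, we obtain the optimal exponent at constant length, but not the optimal constant. For an oblique gyrometer, we prove uniqueness but give no exact reconstruction method, and the range $\arccos(1/3)<\delta<\pi/2-\theta_0$ and the case $\theta_0+\delta=\pi/2$ are left open. Finally, the lower bounds concern the purely kinematic model of [1]. Known dynamics or known limits on speed would reduce the class of motions and could allow smaller errors.
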